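# Sleeping Experts Against the Best Ranking: Approximate Regret Bounds by Counting Reversals

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sleeping experts problem, a learner chooses from a set of actions that changes every round, and competes with the best fixed ranking of all $N$ actions. Emamjomeh-Zadeh, Wei, Luo and Kempe (2021) considered rounds with at most $K$ available actions, exactly one of which has zero loss. They proved that their efficient algorithm HATT has expected loss $O(\log K)L^*+O(N^2)$, where $L^*$ is the loss of the best ranking.

We prove this theorem, with better constants, by pairing updates with the earlier updates that they reverse. No regret bound for Hedge and no potential function is needed. In its simplest form, the argument takes a few lines and gives a deterministic algorithm with loss at most $2L^*+\binom N2$. Short counting arguments also recover or improve the other approximate regret guarantees of that paper.

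## 1 Introduction

A learner who repeatedly chooses among the same $N$ actions can do almost as well as the best of them, for instance by running Hedge (Freund and Schapire, 1997). When actions may be unavailable, or *asleep* (Freund et al., 1997), a natural benchmark is a *ranking*, which plays its top available action in every round. Kleinberg et al. (2010) achieve sublinear regret against the best ranking in exponential time. Kanade and Steinke (2014) show that doing so efficiently would give an efficient PAC learner for DNFs.

Emamjomeh-Zadeh et al. (2021), henceforth EWLK, therefore compare the learner's loss $M$ with a multiple of the loss $L^*$ of the best ranking. Their central theorem concerns rounds with exactly one zero-loss action. It states that HATT, run with any learning rate $\eta>0$, satisfies

$$
\mathbb E[M]\le \frac{\eta\,(1+\lceil\log_2K\rceil)}{1-e^{-\eta}}\,\mathbb E[L^*]+\binom N2\frac{\ln 2}{1-e^{-\eta}}. \tag{1}
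$$

Their proof, the only one we know of, first derives a small-loss bound for Hedge from a logarithmic potential. Three further lemmas then pass from the learner to the pairs of actions, apply the Hedge bound to each pair, and pass back to the ranking.

We replace this reduction with a direct count. Fix a ranking $\sigma$. An update to a pair of actions moves it either toward the order of $\sigma$ or away from it. Moves away happen only in rounds where $\sigma$ errs. A move toward $\sigma$ either reverses an earlier move away or enters a new state, and the new states of a pair have bounded total cost.

With two states per pair, this count gives a new algorithm with ratio $2$ (Theorem 1). With the integers as states, it proves (1) for HATT itself, for every $\eta$ and against adaptive adversaries (Theorem 2). The two proofs are independent of each other and of the remaining sections.

Table 1 also lists the other cases treated by EWLK. For their most general algorithm, Level, we prove the same bound without their inductive lemma. Theorem 3 answers their questions about a constant number of zero-loss actions, and about a number that varies between zero and one. We do not revisit their hardness result.

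**Table 1.** Approximation ratio and additive term in each setting, over $T$ rounds.

| Zero-loss actions | Feedback | EWLK | This paper | Algorithm |
|---|---|---|---|---|
| one | full | $O(\log K)$, $O(N^2)$ | $2$, $\binom N2$ | Flip (Thm. 1) |
| one | full | bound (1) | (1) with a smaller ratio | HATT (Thm. 2) |
| two | full | $O(K^2)$, $O(N^4)$ | $4$, $O(N^4)$ | Rotate (Thm. 3) |
| at most a constant $Z\ge2$ | full | $N$, $\binom N2$ | $Z^2$, $O(N^{Z^2})$ | Rotate (Thm. 3) |
| one | bandit | $O(\log K)$, $O(N\sqrt{KT}+KN^2)$ | $2$, same order | Bandit-Flip (Thm. 5) |
| any number | bandit | $N$, $\binom N2$ | same | Level (Thm. 6) |

**Related work.** The closest work is EWLK. Besides HATT and Level, we take two observations from them: a mistake means that the zero-loss action lost some comparison, and a ranking that makes no mistake prefers that action in every comparison. Our good sets generalize their good pairs, and our bandit exploration follows theirs. Tournaments of binary learners appeared earlier in the filter trees of Beygelzimer et al. (2009).

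Updating only after a mistake is standard in mistake-bound learning (Littlestone, 1988). Viewing the gap between two experts as a walk on the integers goes back to Cover (1965). Even-Dar et al. (2008) study algorithms that depend only on this gap, and account for the cost of a step followed by its reversal. Level descends from the permutation learner of Blum et al. (2018), who analyze it by induction when a perfect ranking exists.

## 2 Problem Setting and Preliminaries

The actions are $[N]=\{1,\dots,N\}$. In round $t=1,\dots,T$, an adversary selects a nonempty set $\mathcal A_t\subseteq[N]$ of size at most $K$, and losses $\ell_t:\mathcal A_t\to\{0,1\}$. These may depend on all earlier rounds, but not on the learner's coins in round $t$. The learner sees $\mathcal A_t$ and plays some $a_t\in\mathcal A_t$. She then observes all of $\ell_t$ (*full information*) or only $\ell_t(a_t)$ (*bandit feedback*). A loss of $1$ is called a *mistake*.

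A ranking $\sigma$ is a total order on $[N]$, and $\sigma(S)$ denotes its top element in a nonempty set $S$. We write

$$
M=\sum_{t=1}^T\ell_t(a_t),\qquad L_\sigma=\sum_{t=1}^T\ell_t(\sigma(\mathcal A_t)),\qquad L^*=\min_\sigma L_\sigma .
$$

When round $t$ has a unique zero-loss action, we call it $z_t$. In that case, $\sigma$ makes a mistake exactly when it ranks some available action above $z_t$.

## 3 The Full-information Setting

Sections 3.1 and 3.2 assume exactly one zero-loss action per round. Section 3.3 allows several.

### 3.1 The Flip Algorithm for One Zero-Loss Action

For every pair of actions, Flip stores one bit saying which of the two *beats* the other. The bits start out arbitrary and need not be transitive.

> **Algorithm 1 (Flip).** In round $t$:
> 1. If some available action beats all other available actions, play it. Otherwise, play any available action.
> 2. After a mistake, choose one $i\in\mathcal A_t$ that beats $z_t$, and flip the bit of $\{i,z_t\}$.

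Such an $i$ exists, since otherwise Step 1 would have played $z_t$.

**Theorem 1.** *Flip satisfies $M\le 2L^*+\binom N2$.*

This already strengthens the guarantee $O(\log K)L^*+O(N^2)$. No deterministic algorithm has a smaller ratio with a sublinear additive term: with two actions, the adversary can force $M=T$, while $L^*\le T/2$.

**Proof.** The number of flips is $M$. Fix a ranking $\sigma$, and call a flip *bad* if it leaves its pair in disagreement with $\sigma$. In a round with a bad flip, $\sigma$ ranks the available action $i$ above $z_t$, so $\sigma$ makes a mistake. The flips of any one pair alternate between bad and not bad. Hence

$$
\#\{\text{flips}\}\le 2\,\#\{\text{bad flips}\}+\binom N2, \tag{2}
$$

and there are at most $L_\sigma$ bad flips. ∎

### 3.2 The HATT Algorithm for One Zero-Loss Action

HATT stores an integer for each pair: the *lead* $D(i,j)=-D(j,i)$ of $i$ over $j$, initially $0$. Define

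$$
f(x)=\frac1{1+e^{\eta x}},\qquad\text{so that}\qquad f(-x)=1-f(x)\quad\text{and}\quad |f'|=\eta f(1-f)\le\frac\eta4 .
$$

> **Algorithm 2 (HATT, due to EWLK).** In round $t$:
> 1. Run a balanced single-elimination tournament on $\mathcal A_t$, and play its winner. When $i$ meets $j$, a fresh coin makes $i$ lose with probability $f(D(i,j))$.
> 2. For every opponent $j$ that $z_t$ met, increase $D(z_t,j)$ by one.

This is the algorithm of EWLK in different notation. Their Hedge instance for $\{i,j\}$ starts with equal weights, and multiplies the weight of $j$ by $e^{-\eta}$ whenever $z_t=i$ meets $j$. The weights of $i$ and $j$ therefore have ratio $e^{\eta D(i,j)}$.

**Theorem 2.** *For every $\eta>0$, HATT satisfies*

$$
\mathbb E[M]\le\Big(1+\frac\eta4\Big)\lceil\log_2K\rceil\;\mathbb E[L^*]+\binom N2\frac{\ln2}{1-e^{-\eta}} .
$$

This implies (1), because $\frac{\eta}{1-e^{-\eta}}=\frac\eta2+\frac\eta2\coth\frac\eta2\ge\frac\eta2+1$.

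**Proof.** Give each match played by $z_t$ a *price*, namely the probability $f(D(z_t,j))$ that $z_t$ loses it, conditioned on everything before the match. The learner makes a mistake exactly when $z_t$ loses a match, which happens at most once per round. So $\mathbb E[M]$ equals the expected total price.

Fix an outcome of the whole game, and a best ranking $\sigma$ for that outcome. For each pair, follow the lead of the action that $\sigma$ prefers. It walks on the integers, starting at $0$, with one step per priced match of the pair. An up-step $k\to k+1$ has price $f(k)$, and a down-step $k+1\to k$ has price $1-f(k+1)$. The steps between $k$ and $k+1$ alternate in direction. Pair each up-step with the preceding down-step between the same two integers, if there is one.

*Down-steps and their partners.* A down-step and its partner, if any, together cost at most

$$
1-f(k+1)+f(k)\le 1+\eta/4 .
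$$

At a down-step, $\sigma$ ranks the opponent above $z_t$, so $\sigma$ makes a mistake. Since $z_t$ plays at most $\lceil\log_2K\rceil$ matches per round, all walks together have at most $\lceil\log_2K\rceil L^*$ down-steps.

*Unpaired up-steps.* Such a step is the first one between $k$ and $k+1$, and $k\ge0$ because the walk starts at $0$. With $\beta=e^{-\eta}$, the unpaired up-steps of each of the $\binom N2$ walks therefore cost at most

$$
\sum_{k\ge0}f(k)=\frac1{1-\beta}\sum_{k\ge0}\frac{\beta^k-\beta^{k+1}}{1+\beta^k}\le\frac1{1-\beta}\int_0^1\frac{dx}{1+x}=\frac{\ln2}{1-\beta},
$$

since the second sum is a lower Riemann sum for the integral.

Adding the two contributions and taking expectations gives the theorem. ∎

### 3.3 The Rotate Algorithm for Several Zero-Loss Actions

Now let the set $Z_t$ of zero-loss actions have any size from $0$ up to a known bound $Z\ge1$. Put $m=\max\{2,Z^2\}$, so that $m\ge 2Z$. For each nonempty $S\subseteq[N]$ with $|S|\le m$, we fix a cyclic order on $S$ and keep a pointer $h(S)\in S$, initially arbitrary.

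Call a nonempty set $X\subseteq\mathcal A_t$ of size at most $Z$ *good* if $h(S)\in X$ whenever $X\subseteq S\subseteq\mathcal A_t$ and $|S|\le m$.

> **Algorithm 3 (Rotate).** In round $t$:
> 1. Play an available action that belongs to every good set.
> 2. After a mistake with $Z_t\neq\emptyset$, choose one $S$ with $Z_t\subseteq S\subseteq\mathcal A_t$, $|S|\le m$ and $h(S)\notin Z_t$. Advance $h(S)$ one place in its cyclic order.

The set $S$ in Step 2 exists because $a_t\notin Z_t$, so $Z_t$ is not good. For constant $Z$, both steps take polynomial time by enumeration.

**Theorem 3.** *Rotate satisfies $M\le mL^*+(m-1)N^m$. In particular, $M\le4L^*+3N^4$ when $Z=2$.*

We first check that Step 1 is always possible, using the folklore Helly-type argument for sets of bounded size.

**Lemma 4.** *Some available action belongs to every good set.*

**Proof.** If no set is good, any action will do. Otherwise, fix a good set $X$. Every good set $Y$ meets $X$, since $h(X\cup Y)$ lies in both. If the lemma fails, then each $a\in X$ is missing from some good set $X_a$. The set $S=X\cup\bigcup_{a\in X}X_a$ has at most $Z+Z(Z-1)\le m$ elements. So $a=h(S)$ lies in $X$, and also in $X_a$, a contradiction. ∎

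**Proof of Theorem 3.** Fix $\sigma$, and call a move of $h(S)$ *bad* if the pointer leaves $\sigma(S)$. In a round with a bad move, $\sigma(S)\notin Z_t$. Then $\sigma$ makes a mistake, because $\sigma(\mathcal A_t)\in Z_t\subseteq S$ would force $\sigma(S)=\sigma(\mathcal A_t)\in Z_t$.

Any $m$ consecutive moves of one pointer include a bad one. A pointer with $b$ bad moves therefore moves at most $mb+m-1$ times. Let $B$ be the total number of bad moves, and $R$ the number of rounds with $Z_t=\emptyset$. Every mistake outside these $R$ rounds moves one of the at most $N^m$ pointers, so

$$
M\le R+mB+(m-1)N^m .
$$

The theorem follows from $R+B\le L_\sigma$. ∎

## 4 The Bandit Setting

We treat first the case of one zero-loss action, and then arbitrary binary losses.

**Bandit-Flip.** Suppose that each round has exactly one zero-loss action, and fix $\gamma\in(0,1/K]$. Let $\hat a_t$ be the action proposed by Step 1 of Flip. The learner plays each other available action with probability $\gamma$, and $\hat a_t$ with the remaining probability. If $a_t\ne\hat a_t$ and $\ell_t(a_t)=0$, she knows that $z_t=a_t$ and that $\hat a_t$ was wrong, and she carries out Step 2. Otherwise she changes nothing.

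**Theorem 5.** *For every ranking $\sigma$, Bandit-Flip satisfies*

$$
\mathbb E[M]\le2\,\mathbb E[L_\sigma]+\frac1\gamma\binom N2+\gamma KT .
$$

*For $\gamma=\min\{1/K,\,N/\sqrt{KT}\}$, the last two terms are $O(N\sqrt{KT}+KN^2)$.*

**Proof.** Let $F_t$ indicate a flip in round $t$. Inequality (2) still holds, and bad flips still occur only when $\sigma$ makes a mistake. Thus

$$
\sum_tF_t\le2\sum_tF_t\,\ell_t(\sigma(\mathcal A_t))+\binom N2 .
$$

Conditioned on the past and on $\mathcal A_t,\ell_t,\hat a_t$, the mean of $F_t$ is $\gamma\,\ell_t(\hat a_t)\le\gamma$. Taking expectations and dividing by $\gamma$ gives

$$
\mathbb E\Big[\sum_t\ell_t(\hat a_t)\Big]\le2\,\mathbb E[L_\sigma]+\frac1\gamma\binom N2 .
$$

Finally, $a_t\neq\hat a_t$ with probability at most $\gamma K$ in each round. ∎

**The Level Algorithm.** We now allow any number of zero-loss actions. In the Level algorithm of EWLK, every action starts at level $0$. The learner plays an available action of minimum level, and increases its level by one if it has loss $1$.

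**Theorem 6 (EWLK).** *Level satisfies $M\le NL^*+\binom N2$.*

The original proof bounds the level of each action by induction on time. We instead count the actions that reach each level.

**Proof.** Fix $\sigma$. Let $S_k$ be the set of actions whose final level is at least $k$. Then $[N]=S_0\supseteq S_1\supseteq\cdots$ and $M=\sum_{k\ge1}|S_k|$. The terms with $S_k\ne S_{k-1}$ are distinct integers smaller than $N$, so they sum to at most $\binom N2$.

Suppose that $S_k=S_{k-1}\neq\emptyset$, and consider the round $t$ in which $a=\sigma(S_k)$ went from level $k-1$ to level $k$. As $a$ had minimum level, $a\in\mathcal A_t\subseteq S_{k-1}=S_k$. Hence $\sigma$ also played $a$, and made a mistake. Different values of $k$ give different rounds, so there are at most $L_\sigma$ such terms, each at most $N$. ∎

## 5 Conclusions

The HATT theorem follows from pairing opposite updates of each pair of actions. The proof also shows where the factor $\log K$ enters: one mistake of the ranking can push that many pairs in the wrong direction. Flip updates a single pair, which removes the factor and shortens the proof further.

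Two questions of EWLK are not settled here. One is whether an efficient algorithm can achieve ratio $\mathrm{poly}(K)$ for arbitrary losses, as Rotate is efficient only for constant $Z$. The other is whether the $\sqrt T$ term is needed under bandit feedback with one zero-loss action.
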